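# Borrowing From Exploration: Bellman Residual Minimization Without Double Sampling in Diffusions Whose Actions Span the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellman residual minimization needs two independent successors of each state. Borrowing from the future (BFF) replaces the second successor by the next increment of the trajectory. For a diffusion sampled at step $\epsilon$ with discount $e^{-\beta\epsilon}$, this leaves a bias as large as the quantity being estimated. We show that randomized actions can measure and remove the bias, provided they span the directions of the noise. We assume smooth coefficients and value candidates, finitely many actions that act within the range of the noise, and known action probabilities bounded away from zero.

If the noise enters through the actuators at an unknown constant level, one trajectory determines the normalized squared residual along it to accuracy $O(\epsilon)$, with polynomially many samples. If the relation between actions and noise is entirely unknown, a quantitative spanning condition gives accuracy a power of $\epsilon$ with quasi-polynomially many samples. Neither bound needs mixing or Bellman completeness, or depends explicitly on the state dimension. For independent episodes we obtain guarantees for nonlinear SGD and for offline control under approximate realizability and concentrability. Worst-case lower bounds show that spanning cannot be dropped, and that the fully unknown case has superpolynomial cost for episodes of bounded duration.

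## 1 Introduction

**Background.** Bellman residual minimization (BRM) turns reinforcement learning into a single minimization problem [4]. Under a coverage assumption a small residual certifies a good policy, so the function class only has to contain one good candidate. The obstacle is double sampling: the loss is the square of a conditional expectation, and a trajectory supplies one successor per state. In general Markov decision processes this cannot be repaired. The residual is not learnable from features [18, §11.6], and offline learning under realizability and coverage alone is hard [7, 11].

Zhu and Ying [22] proposed to exploit the smoothness of physical dynamics. Their BFF algorithm builds a second successor from the next increment of the trajectory. Zhu, Izzo and Ying [23] extended it to $Q$-evaluation and $Q$-control. Both analyses keep the discount $\gamma$ fixed as the time step $\epsilon$ decreases.

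A fixed physical horizon corresponds instead to $\gamma=e^{-\beta\epsilon}$. The squared residual is then of order $\epsilon^2$. So is the covariance between consecutive increments, which [23] treats as independent. This covariance can reverse the sign of the BFF gradient (Section 4). The question behind BFF therefore remains, and double sampling still limits recent continuous-time methods [10].

**Contributions.** In [23] the dependence of the drift on the action is a source of error. Here it is the tool that removes the error. The bias of BFF is the response of the system to its own noise, and random actions allow that response to be measured.

Under the smoothness and exploration conditions of Assumption 2.1, we prove the following.

1. If the noise covariance is known in units of the actions, three consecutive transitions estimate the normalized squared residual and its gradient with bias $O(\epsilon)$. The drift and the effect of each action are unknown. The loss can be estimated at the same rate for actuator noise of unknown constant level.
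2. If one knows only bounds on how well the actions span the noise, $O(\log(1/\epsilon))$ transitions give a bias that is a positive power of $\epsilon$. The sample size is quasi-polynomial. For independent episodes of bounded duration, no method achieves a polynomial sample size.
3. With independent episodes, the setting of item 1 allows offline evaluation and control under approximate realizability and concentrability. The cost is polynomial in the horizon, $1/\epsilon$ and the regularity bounds, and there is a discretization error of order $\sqrt\epsilon$.
4. Without spanning, there are smooth systems whose residual cannot be estimated from any distribution-free number of episodes. There are also smooth realizable evaluation problems that need a number of episodes exponential in the horizon.

## 2 Models and key ideas

### 2.1 Continuous state space

The state lies in $\mathbb R^d$ and there are $A\ge2$ actions. Action $a_m$ is held for a time $\epsilon\le1/2$, during which

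$$ds=\mu_{a_m}(s)\,dt+\sigma(s)\,dW .$$

Fix $\beta\in(0,1]$ and put $\gamma=e^{-\beta\epsilon}$. The learner observes $s_m=s(m\epsilon)$, $a_m$ and the reward

$$R_m=\int_0^\epsilon e^{-\beta t}\,r_{a_m}(s(m\epsilon+t))\,dt .$$

Let $\Sigma=\sigma\sigma^\top$, which may be singular, and let $L^a$ be the generator under action $a$. For a map $\phi$ into a Euclidean space, let $\|\phi\|_k=\max_{0\le i\le k}\sup_s|\nabla^i\phi(s)|$, with operator norms on derivatives. The values of $\sigma$ carry the Hilbert–Schmidt norm.

**Assumption 2.1.** There is a known $B\ge2$ such that:

- (a) $\|\mu_a\|_8,\|\sigma\|_8,\|r_a\|_8\le B$.
- (b) Every difference $\mu_a(s)-\mu_{a'}(s)$ equals $\sigma(s)z$ for some $|z|\le B$.
- (c) Given the past, the behavior policy chooses each action $a$ with a known probability $\pi_m(a)\ge1/B$.

Condition (b) holds for large enough $B$ whenever the noise is uniformly nondegenerate, as in [23]. The behavior policy may depend on the whole history and need not be smooth.

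Throughout, $c$ denotes a number between $2$ and a fixed absolute power of $B$. It does not otherwise depend on $d$, $\epsilon$ or $\beta$.

**$Q$-evaluation and $Q$-control.** Following [3, 12], write $Q=V+\epsilon q$. For evaluation of a policy $\pi$, normalize by $\sum_a\pi(a|s)q(s,a)=0$. For control, normalize by $\max_aq(s,a)=0$. A *candidate* is a pair $f=(V,q)$ with $\|V\|_8\le B$ and $q$ measurable with $|q|\le B$. Define

$$D_m=\frac{R_m+\gamma V(s_{m+1})-V(s_m)}{\epsilon},\qquad g^\epsilon_a(s)=\mathbb E[D_m\mid s_m=s,a_m=a].$$

Under either normalization, the Bellman residual $\mathbb TQ-Q$ equals $\epsilon e_f$, where $e_f(s,a)=g_a^\epsilon(s)-q(s,a)$. The BRM objective is

$$J(f)=\int\mathcal E_f\,d\rho,\qquad \mathcal E_f(s)=\frac1A\sum_ae_f(s,a)^2 .$$

The data consist of $n$ *blocks* of consecutive transitions, and we allow two sampling schemes:

- The blocks are successive pieces of one trajectory, and $\rho$ is the empirical distribution of their first states.
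- The blocks are independent episodes, whose first states have an unknown law $\rho$.

**Borrowing from the future.** Index a block from $0$ and put $u_m=1/\pi_m(a_m)$. We use the following loss form of BFF, which borrows the next increment of the value:

$$\ell^{\rm BFF}=\frac{u_0}{A}\Big[q(s_0,a_0)^2-2q(s_0,a_0)D_0+u_1\mathbf 1\{a_1=a_0\}D_0D_1\Big].\tag{1}$$

Let $g_a=r_a+(L^a-\beta)V$ and $\bar g=A^{-1}\sum_ag_a$. Theorem 3.1 shows that (1) has limiting bias $\nabla V^\top\Sigma\nabla\bar g$.

### 2.2 Borrowing from exploration

Define

$$\tilde\mu_a=\mu_a-\frac1A\sum_{a'}\mu_{a'},\qquad \Lambda^\circ_{aa'}=\frac{\mathbf 1\{a=a'\}}A-\frac1{A^2},\qquad C=\frac1A\sum_a\tilde\mu_a\tilde\mu_a^\top=\sum_{a,a'}\Lambda^\circ_{aa'}\tilde\mu_a\tilde\mu_{a'}^\top .$$

The actions *span the noise* if the range of $\Sigma(s)$ lies in that of $C(s)$. The noise then has rank less than $A$, while $d$ is unrestricted. We use three quantitative forms of this condition.

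- **(K) Known calibration.** The learner knows a measurable $A\times A$ matrix $\Lambda(s)$, with zero row and column sums and entries bounded by $B$, such that $\Sigma=\sum_{a,a'}\Lambda_{aa'}\tilde\mu_a\tilde\mu_{a'}^\top$.
- **(A) Actuator noise.** $\Sigma=\lambda C$ for an unknown constant $\lambda\in[0,B]$.
- **(U) Unknown calibration.** The learner knows only numbers $\eta\in(0,B]$ and $\kappa\ge1$ with $\Pi/\kappa\preceq\eta C\preceq I$ at every state. Here $\Pi(s)$ is the orthogonal projection onto the range of $\Sigma(s)$.

Under (K), the correction uses three transitions:

$$Y^\Lambda=\frac{u_0u_1u_2}{A}\,\Lambda_{a_0a_1}(s_0)\,\frac{V(s_1)-V(s_0)}{\epsilon}\,\frac{D_2}{\epsilon}.\tag{2}$$

Under (U), put $x_m=(s_{m+1}-s_m)/\epsilon$ and, for $j\ge1$,

$$Y_j=\frac{u_0\cdots u_{2j+1}}{A^2}\big(V(s_1)-V(s_0)\big)\Big[\prod_{i=1}^j\Lambda^\circ_{a_{2i-1}a_{2i}}\langle x_{2i-2},x_{2i-1}\rangle\Big]\frac{D_{2j+1}}{\epsilon}.\tag{3}$$

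The correction of order $k$ uses $2k+2$ transitions:

$$Y^{(k)}=\sum_{j=1}^k(-1)^{j+1}\binom kj\eta^jY_j .\tag{4}$$

> **Algorithm 1 (corrected BFF).** Given a candidate $f$ and a block:
> 1. Compute $\ell^{\rm BFF}$ from (1).
> 2. Set $Y=Y^\Lambda$ under (K), or $Y=Y^{(k)}$ under (U).
> 3. Return $\ell(f)=\ell^{\rm BFF}-Y$.
>
> For a parametrized candidate, update $\theta\leftarrow\theta-\tau\nabla_\theta\ell(f_\theta)$.

Under (A) we use $\Lambda=\hat\lambda\Lambda^\circ$, with $\hat\lambda$ estimated from the same blocks (Appendix B).

**Why the correction works.** The noise in step $0$ changes $V$, and it also moves the state from which $D_1$ is drawn. The covariance of these two effects is the bias of (1).

A random action moves the state too. Because its probabilities are known, it can be given weights that sum to zero. Such weights cancel every contribution common to all actions, including the unknown mean drift. In (2), step $0$ measures $\tilde\mu_{a_0}\cdot\nabla V$, step $1$ perturbs the state, and step $2$ measures the response $\tilde\mu_{a_1}\cdot\nabla\bar g$. The matrix $\Lambda$ assembles these into $\nabla V^\top\Sigma\nabla\bar g$.

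When $\Lambda$ is unknown, one has to invert $C(s)$ at a state that is visited once. Each pair of steps in (3) supplies one factor of $C(s)$, and (4) combines the powers into a truncated Neumann series.

### 2.3 Related work

Minimax forms of BRM [2, 6] need a second function class that represents the residuals of all candidates. The method of [20] needs only realizability, but it bounds the density of every transition kernel against the data distribution. A nondegenerate diffusion meets that bound only with a constant of order at least $\epsilon^{-d/2}$. Our exponential lower bound adapts the hidden-label constructions of [7, 11] to smooth diffusions.

The closest positive result is due to Mou [16], who proves oracle inequalities without completeness for uniformly elliptic diffusions and convex classes. That method computes a projected fixed point and has faster statistical rates than ours. It does not estimate the residual. Our results allow degenerate noise, nonconvex classes and arbitrary start distributions, but require spanning. Yao et al. [21] analyze continuous-time policy iteration with linear features.

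Several ingredients have precedents. Subtracting a linear response from a velocity autocorrelation is the mechanism of the Harada–Sasa equality [9], where the probing force is known. Polynomial approximation of an inverse by products of samples appears in [1, 13]. Theorem 3.5 uses moment matching as in [14]. To our knowledge, the estimators (2)–(4) and their consequences for BRM are new.

## 3 Theoretical results

Assumption 2.1 is in force throughout this section.

### 3.1 Differences at each step

**Theorem 3.1.** Fix a candidate $f$. Condition on any past, with the block starting at $s_0=s$. Then

$$\big|\mathbb E\,\ell^{\rm BFF}-\mathcal E_f(s)-(\nabla V^\top\Sigma\nabla\bar g)(s)\big|\le c\epsilon .$$

The output of Algorithm 1 satisfies $|\mathbb E\,\ell-\mathcal E_f(s)|\le b$ and $\mathbb E\,\ell^2\le v$, where

$$\begin{aligned}
\text{under (K):}&\quad b=c\epsilon, && v=c\epsilon^{-4};\\
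\text{under (U):}&\quad b=c^k\epsilon+ce^{-k/\kappa}, && v=c^k\epsilon^{-2k-2}.
\end{aligned}$$

The proof is in Appendix A. It also shows that under (K), Assumption 2.1(b) can be dropped at the price of $b=c\sqrt\epsilon$.

### 3.2 Differences over the whole sample

Let $\mathcal F$ be a finite class of candidates, let $p\in(0,1)$, and put $L=\log(2|\mathcal F|/p)$. We average the block losses $\ell_i$ with Catoni's function [5]:

$$\hat J(f)=\frac1{n\alpha}\sum_{i=1}^n\Psi(\alpha\ell_i(f)),\qquad \Psi(x)=\operatorname{sign}(x)\log\Big(1+|x|+\frac{x^2}2\Big),\qquad\alpha=\sqrt{\frac{2L}{nv}} .$$

**Theorem 3.2 (main result).** Assume (K) or (U), and either sampling scheme. With probability at least $1-p$,

$$\max_{f\in\mathcal F}|\hat J(f)-J(f)|\le\zeta:=b+\sqrt{2vL/n}.$$

Under (A), the estimator of Appendix B satisfies the same bound with $b=c\epsilon$ and $v=c\epsilon^{-4}$. On this event, any minimizer $\hat f=(\hat V,\hat q)$ of $\hat J$ satisfies

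$$J(\hat f)\le J_*+2\zeta,\qquad J_*=\min_{f\in\mathcal F}J(f).$$

Under (K) or (A), $n\ge L\epsilon^{-6}$ blocks give $\zeta\le c\epsilon$.

Under (U), take $k=\lceil\log(1/\epsilon)/(\log c+1/\kappa)\rceil$. For fixed $B$ and $\kappa$, this gives

$$\zeta=O\big(\epsilon^{1/(1+\kappa\log c)}\big)\quad\text{with}\quad n=L\exp\big(O(\log^2(1/\epsilon))\big).\tag{5}$$

**Corollary 3.3 (nonlinear SGD).** Assume (K) or (U). Let $\theta\mapsto f_\theta$ be pointwise differentiable on $\mathbb R^{d_\theta}$. Suppose that $f_\theta$ and all its derivatives in unit directions are candidates. Then, conditionally on the past and on $s_0=s$,

$$|\mathbb E\,\nabla_\theta\ell(f_\theta)-\nabla_\theta\mathcal E_{f_\theta}(s)|\le b .$$

Suppose also that the episodes are independent and that $\nabla_\theta J$ is $M$-Lipschitz. Then SGD with $\tau=(Md_\theta vn)^{-1/2}$ satisfies

$$\frac1n\sum_{i=1}^n\mathbb E|\nabla_\theta J(f_{\theta_i})|^2\le b^2+c\sqrt{Md_\theta v/n}.$$

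For an initial law $\nu$, let $V^\pi(\nu)$ be the return of $\pi$, and let $d^\pi$ be its normalized discounted state-action occupancy. Call $\pi$ *covered* if $d^\pi\le C_*\,\rho\otimes\mathrm{Unif}$. This is the usual concentrability condition.

**Corollary 3.4 (learning without completeness).** Assume (K), (A) or (U), with independent episodes. On the event of Theorem 3.2:

1. *Evaluation.* If $\mathcal F$ is normalized for a covered policy $\pi$, then
$$|V^\pi(\nu)-\mathbb E_\nu\hat V|\le\frac2\beta\sqrt{C_*(J_*+2\zeta)} .$$
2. *Control.* If $\mathcal F$ is normalized for control and its greedy policies are covered, then the greedy policy $\hat\pi$ of $\hat f$ satisfies, for every covered $\pi$,
$$V^\pi(\nu)-V^{\hat\pi}(\nu)\le\frac4\beta\sqrt{C_*(J_*+2\zeta)} .$$

Under (K) or (A), these bounds are polynomial in the horizon $1/\beta$ whenever $B$ and $C_*$ are. The optimal value function need not be smooth. The cost of approximating it by smooth candidates appears in $J_*$.

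### 3.3 Lower bounds

The upper bounds hold uniformly over start distributions, and the lower bounds concern procedures with the same uniformity. All instances have two actions and a uniform behavior policy. They satisfy Assumption 2.1 with an absolute constant $B$.

**Theorem 3.5.** There are an absolute $c_0>0$ and a candidate $f$ on $\mathbb R^2$ for which the following hold with independent episodes.

1. Let $\epsilon\le c_0$ and impose no spanning condition. For every $n$, no procedure estimates $J(f)$ within $1/3$ with probability $2/3$ on all systems and start distributions, even from infinitely long episodes.
2. Impose (U) with $\eta=1/4$ and $\kappa=4$. Let $\delta\le c_0$ and $\epsilon\le c_0\delta$, and let episodes last at most $T\le1$. Estimating $J(f)$ within $\delta$ with probability $2/3$ on all such systems and start distributions requires
$$n\ge\frac13\Big(\frac{K}{11\,T}\Big)^{K/2},\qquad K=\Big\lfloor\log_{11}\frac1{4\delta}\Big\rfloor .$$

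For $T=1$, part 2 gives $n\ge\delta^{-\Omega(\log\log(1/\delta))}$. For $T\le\delta$ it gives $n\ge\exp(\Omega(\log^2(1/\delta)))$. Thus the exponent in (5) has the optimal order for episodes of the length that Algorithm 1 uses.

**Theorem 3.6.** Let $H$ be sufficiently large, $\beta=1/H$ and $n<e^{H/16}/6$. There is a family of evaluation problems on an invariant subset of $\mathbb R^5$, with a common target policy and a common class $\mathcal F$, such that $|\mathcal F|=2$, $J_*=0$ and $C_*=4$. No procedure estimates $V^\pi(\nu)$ within $1/5$ with probability $2/3$ on the whole family from $n$ infinitely long episodes and $n$ samples of $\nu$.

In this family the actions fail to span the noise. Both theorems are proved in Appendix C.

## 4 Examples

**BFF can have the wrong sign.** Take $ds=-s\,dt+dW$ in stationarity, with zero reward and $V_\theta(s)=\theta s$. The solution is $\theta=0$. The gradient of [23] is

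$$\theta(\gamma s_1-s_0)\big(\gamma(s_0+s_2-s_1)-s_0\big).$$

Here $\mathbb E[(s_1-s_0)(s_2-s_1)\mid s_0]=\epsilon^2(s_0^2-1)+o(\epsilon^2)$ and $\mathbb Es_0^2=1/2$. After division by $\epsilon^2$, the mean gradient therefore tends to $\theta\big((1+\beta)^2/2-1\big)$. True double sampling gives $\theta(1+\beta)^2/2$. For $\beta<\sqrt2-1$ and small $\epsilon$, the mean BFF update moves away from the solution.

**Noisy actuators.** Let $ds=h(s)\,dt+G(s)(a\,dt+\sigma_0\,dW)$, with actions $\pm e_1,\dots,\pm e_l$ and $\sigma_0>0$. Then $C=GG^\top/l$ and $\Sigma=l\sigma_0^2C$. Condition (A) holds with $h$, $G$ and $\sigma_0$ all unknown. The continuous test problem on the circle in [23] has this form.

**Full actuation.** If $\sigma=\sigma_0I$, as in the analysis of [23], then (U) says that $C(s)$ is uniformly positive definite. No other structure of the drift is needed.

## 5 Conclusion

For smooth diffusions whose actions span the noise, random actions can replace the second sample in BRM, up to a bias that vanishes with the time step. Smoothness alone is not enough.

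The guarantees retain a bias at fixed $\epsilon$, and we have not optimized their polynomial exponents or tested the estimators numerically. Spanning is shown to be necessary in the worst case, not for each individual system. Action-dependent noise and the exact cost of (U) for long episodes remain open.

## References

1. N. Agarwal, B. Bullins, E. Hazan. Second-order stochastic optimization for machine learning in linear time. *JMLR*, 2017.
2. A. Antos, C. Szepesvári, R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, 2008.
3. L. Baird. Reinforcement learning in continuous time: advantage updating. *ICNN*, 1994.
4. L. Baird. Residual algorithms: reinforcement learning with function approximation. *ICML*, 1995.
5. O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.
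6. B. Dai et al. SBEED: convergent reinforcement learning with nonlinear function approximation. *ICML*, 2018.
7. D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. arXiv:2111.10919.
8. S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
9. T. Harada, S. Sasa. Equality connecting energy dissipation with violation of fluctuation-response relation. arXiv:cond-mat/0502505.
10. M. Hernandez, X. Qing, M. Zhou, Y. Zhu. Continuous-time policy gradient from discrete data: convergence analysis and model-free algorithms. arXiv:2610.28580.
11. Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: role of state aggregation and trajectory data. arXiv:2403.17091.
12. Y. Jia, X. Y. Zhou. q-Learning in continuous time. *JMLR*, 2023.
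13. W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
14. O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
15. R. Liptser, A. Shiryaev. *Statistics of Random Processes I*. Springer, 2001.
16. W. Mou. Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930.
17. L. C. G. Rogers, J. Pitman. Markov functions. *Ann. Probab.*, 1981.
18. R. Sutton, A. Barto. *Reinforcement Learning: An Introduction*. MIT Press, 2018.
19. T. Xie, N. Jiang. Q* approximation schemes for batch reinforcement learning: a theoretical comparison. *UAI*, 2020.
20. T. Xie, N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.
21. C. Yao, Y. P. Zhang, L. Yang, Y. Zhu. A model-free continuous-time RL algorithm from discrete-time off-policy data with end-to-end guarantees. arXiv:2610.28915.
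22. Y. Zhu, L. Ying. Borrowing from the future: an attempt to address double sampling. arXiv:1912.00304.
23. Y. Zhu, Z. Izzo, L. Ying. Borrowing from the future: addressing double sampling in model-free control. arXiv:2006.06173.

# Appendices

## A Proof of Theorem 3.1

Let $\mathbb E^a_s$ denote expectation over one step from $s$ under action $a$. Write $s'=s(\epsilon)$ and $\Delta\phi=\phi(s')-\phi(s)$, and set

$$\tilde{\mathbb E}^a_s=\mathbb E^a_s-\frac1A\sum_{a'}\mathbb E^{a'}_s .$$

Write $\hat\psi\approx_N\psi$ if $\|\psi\|_4\le N$ and $\sup|\hat\psi-\psi|\le N\epsilon$. The function $\hat\psi$ need only be measurable.

If $\sigma_l$ are the columns of $\sigma$, then $L^a\phi=\nabla\phi\,\mu_a+\frac12\sum_l\nabla^2\phi[\sigma_l,\sigma_l]$. Apply the Leibniz rule and then Cauchy–Schwarz over $l$. For $i\le6$, this bounds $|\nabla^iL^a\phi|$ at a point by $c$ times the derivatives of $\phi$ of orders $1,\dots,i+2$ at that point. This is why the constants do not involve $d$.

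**Lemma A.1.**

1. For $t\le\epsilon$, $(\mathbb E_s^a|s(t)-s|^4)^{1/4}\le c\sqrt t$.
2. If $|\nabla^iF(x)|\le N(1+|x-s|)$ for $1\le i\le4$, then
$$|\mathbb E^a_sF(s')-F(s)-\epsilon L^aF(s)|\le cN\epsilon^2 .$$
3. For any vector-valued function $X$ of $s'$,
$$|\tilde{\mathbb E}^a_sX|\le c\sqrt\epsilon\,\max_{a'}(\mathbb E^{a'}_s|X|^2)^{1/2}.$$

*Proof.* Part 1 is the Burkholder–Davis–Gundy inequality with bounded coefficients.

For part 2, two applications of Dynkin's formula express the remainder as $\int_0^\epsilon(\epsilon-t)\,\mathbb E_s^a(L^a)^2F(s(t))\,dt$. Now use $|(L^a)^2F(x)|\le cN(1+|x-s|)$ and part 1.

For part 3, let $P,P'$ be the laws of $s'$ under two actions. By Assumption 2.1(b) and Girsanov's theorem [15], $\mathrm{KL}(P\|P')\le B^2\epsilon/2$. The same number therefore bounds $\int(\sqrt{dP}-\sqrt{dP'})^2$. Factoring $dP-dP'$ and applying Cauchy–Schwarz gives

$$\Big|\int X\,d(P-P')\Big|\le B\sqrt{\epsilon/2}\,\Big(2\int|X|^2\,d(P+P')\Big)^{1/2}.$$

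Average over the second action. ∎

The next lemma shows that a step with centered action weights does not amplify errors as $\epsilon\to0$, although $\Delta\phi/\epsilon$ has size $\epsilon^{-1/2}$.

**Lemma A.2.** Let $\phi$ be $V$ or the identity map of $\mathbb R^d$. Let the dot denote scalar multiplication or the inner product, as appropriate. If $\hat\psi\approx_N\psi$, then, as functions of $s$,

$$\epsilon^{-1}\tilde{\mathbb E}^a_s[\Delta\phi\cdot\hat\psi(s')]\ \approx_{cN}\ (\nabla\phi\,\tilde\mu_a)\cdot\psi .$$

*Proof.* By parts 1 and 3 of Lemma A.1, replacing $\hat\psi$ by $\psi$ costs at most $\epsilon^{-1}\cdot c\sqrt\epsilon\cdot c\sqrt\epsilon\cdot N\epsilon$.

Apply part 2 to $F(x)=(\phi(x)-\phi(s))\cdot\psi(x)$. The second-order part of $L^a$ does not depend on $a$. Centering over actions therefore leaves $\nabla F(s)\tilde\mu_a=(\nabla\phi\,\tilde\mu_a)\cdot\psi(s)$, with error at most $cN\epsilon$. The Leibniz rule bounds the $\|\cdot\|_4$ norm of this function by $cN$. ∎

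**Lemma A.3.** We have $|g^\epsilon_a-g_a|\le c\epsilon$ and, with $\bar g^\epsilon=A^{-1}\sum_ag_a^\epsilon$,

$$\mathbb E^a_s[D_0\,g^\epsilon_a(s')]=g^\epsilon_a(s)^2+\nabla V^\top\Sigma\nabla g_a+O(c\epsilon),\tag{A.1}$$

$$\epsilon^{-1}\tilde{\mathbb E}^{a}_s\,\bar g^\epsilon(s')\ \approx_c\ \tilde\mu_{a}\cdot\nabla\bar g .\tag{A.2}$$

*Proof.* Dynkin's formula gives $g_a^\epsilon(s)=\epsilon^{-1}\int_0^\epsilon e^{-\beta t}\,\mathbb E^a_sg_a(s(t))\,dt$. Since $\|g_a\|_6\le c$, two further applications give

$$g^\epsilon_a=\psi_a+O(c\epsilon^2),\qquad\psi_a=g_a+\tfrac\epsilon2(L^a-\beta)g_a,$$

uniformly in $s$, with $\|(L^a-\beta)g_a\|_4\le c$. This proves the first claim. Lemma A.1(2), applied to the average of the $\psi_a$, then gives (A.2).

In (A.1), replacing $g_a^\epsilon(s')$ by $\psi_a(s')$ costs at most $c\epsilon^2\,\mathbb E|D_0|\le c\epsilon$. Write

$$D_0=\Delta V/\epsilon+U,\qquad U=\big(R_0-(1-\gamma)V(s')\big)/\epsilon .$$

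Then

$$\mathbb E^a_s[D_0\psi_a(s')]=g_a^\epsilon(s)\psi_a(s)+\epsilon^{-1}\mathbb E^a_s[\Delta V\Delta\psi_a]+\mathbb E^a_s[U\Delta\psi_a].$$

The first term is $g_a^\epsilon(s)^2+O(c\epsilon)$. The second is $\nabla V^\top\Sigma\nabla g_a+O(c\epsilon)$, by Lemma A.1(2) with $F=(V-V(s))(\psi_a-\psi_a(s))$.

For the third, $U$ is within $c\sqrt\epsilon$ in $L^2$ of the constant $r_a(s)-\beta V(s)$. Also, $\Delta\psi_a$ has $L^2$ norm at most $c\sqrt\epsilon$ and mean $O(c\epsilon)$. The third term is therefore $O(c\epsilon)$. ∎

*Proof of Theorem 3.1.* We integrate out the steps of the block from last to first. The weight $u_m$ turns the expectation over $a_m$ into a sum over actions, whatever the behavior policy. If the remaining weights of $a_m$ sum to zero, then $\mathbb E^{a_m}$ may be replaced by $\tilde{\mathbb E}^{a_m}$.

*The uncorrected loss.* We have

$$\mathbb E\,\ell^{\rm BFF}=\frac1A\sum_a\Big(q(s,a)^2-2q(s,a)g_a^\epsilon(s)+\mathbb E^a_s[D_0g_a^\epsilon(s')]\Big).$$

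The first claim follows from (A.1).

*Case (K).* The rows and columns of $\Lambda(s)$ sum to zero, so

$$\mathbb E\,Y^\Lambda=\sum_{a,a'}\Lambda_{aa'}(s)\,\epsilon^{-1}\tilde{\mathbb E}^a_s[\Delta V\,\hat\psi_{a'}(s')],$$

where $\hat\psi_{a'}$ is the left side of (A.2) for action $a'$. By Lemma A.2 and $A\le B$,

$$\mathbb E\,Y^\Lambda=\sum_{a,a'}\Lambda_{aa'}(\tilde\mu_a\cdot\nabla V)(\tilde\mu_{a'}\cdot\nabla\bar g)+O(c\epsilon).\tag{A.3}$$

Under (K) the sum equals $\nabla V^\top\Sigma\nabla\bar g$, which proves the bias bound. Assumption 2.1(b) was used only in the replacement step of Lemma A.2. Without it, that step costs $c\sqrt\epsilon$.

*Case (U).* Consider $Y_j$. Step $2j+1$ produces $\bar g^\epsilon$. Step $2j$, together with the factor $1/\epsilon$, produces the left side of (A.2).

Step $2j-1$ multiplies by $x_{2j-1}$. By Lemma A.2, it produces a vector field

$$\hat\Phi_1\approx_c\sum_{a,a'}\Lambda^\circ_{aa'}\tilde\mu_a(\tilde\mu_{a'}\cdot\nabla\bar g)=C\nabla\bar g .$$

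Each earlier pair $(2i-1,2i)$ takes the inner product of the current field with $x_{2i}$ and then multiplies by $x_{2i-1}$. Two applications of Lemma A.2 show that it turns a field $\hat\Phi\approx_N\Phi$ into a field $\approx_{cN}C\Phi$. After all $j$ pairs, we have a function $\hat\Phi_j$ of $s_1$ with

$$\hat\Phi_j\approx_{c^j}\Phi_j:=C^j\nabla\bar g .$$

Step $0$ now gives

$$\mathbb E\,Y_j=\frac1{A\epsilon}\sum_a\mathbb E^a_s\big[\Delta V\,\langle s'-s,\hat\Phi_j(s')\rangle\big].$$

Since $\mathbb E^a_s[|\Delta V|\,|s'-s|]\le c\epsilon$, replacing $\hat\Phi_j$ by $\Phi_j$ costs at most $c^j\epsilon$, after enlarging $c$. Lemma A.1(2) with $F(x)=(V(x)-V(s))\langle x-s,\Phi_j(x)\rangle$ yields

$$\mathbb E\,Y_j=\nabla V^\top\Sigma C^j\nabla\bar g+O(c^j\epsilon).$$

The coefficients in (4) have absolute sum at most $(1+B)^k$. Hence

$$\mathbb E\,Y^{(k)}=\nabla V^\top\Sigma\big(I-(I-\eta C)^k\big)\nabla\bar g+O(c^k\epsilon).$$

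By Assumption 2.1(b) and (U), $C$ and $\Sigma$ have the same range. On that range the eigenvalues of $\eta C$ lie in $[1/\kappa,1]$. Thus $|\Sigma(I-\eta C)^k|\le B^2e^{-k/\kappa}$, which proves the bias bound.

*Second moments.* Given the past, each of $D_m$, $x_m$ and $(V(s_{m+1})-V(s_m))/\epsilon$ has second moment at most $c/\epsilon$. The vector $(V(s_1)-V(s_0))x_0$ has second moment at most $c$. All action weights are bounded by $B$. Multiplying these conditional bounds over the steps gives

$$\mathbb E(\ell^{\rm BFF})^2\le c\epsilon^{-2},\qquad\mathbb E(Y^\Lambda)^2\le c\epsilon^{-4},\qquad\mathbb E\,Y_j^2\le c^j\epsilon^{-2j-2}.$$

Minkowski's inequality completes the proof. ∎

## B Proofs of Theorem 3.2 and its corollaries

*Proof of Theorem 3.2.* Fix $f$. Let $m_i$ be the mean of $\ell_i(f)$ given the earlier blocks. For a single trajectory, condition also on the first state of block $i$. In both sampling schemes, Theorem 3.1 gives $|n^{-1}\sum_im_i-J(f)|\le b$.

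The function $\Psi$ is odd and satisfies $e^{\Psi(x)}\le1+x+x^2/2$. For either sign, the process

$$\exp\Big(\sum_{i\le t}\big[\pm\Psi(\alpha\ell_i)\mp\alpha m_i-\alpha^2v/2\big]\Big)$$

is therefore a supermartingale. Markov's inequality and a union bound give, with probability at least $1-p$ and for all $f\in\mathcal F$,

$$\Big|\hat J(f)-\frac1n\sum_im_i\Big|\le\frac{\alpha v}2+\frac L{n\alpha}=\sqrt{2vL/n}.$$

This proves the uniform bound under (K) and (U).

Under (A), average each of the following four statistics in the same way:

$$\ell^{\rm BFF}(f),\qquad Y^{\Lambda^\circ}(f),\qquad \frac{u_0|s_1-s_0|^2}{A\epsilon},\qquad u_0u_1\Lambda^\circ_{a_0a_1}\langle x_0,x_1\rangle .$$

Call the results $\hat J^{\rm BFF}(f)$, $\hat y(f)$, $\hat t_\Sigma$ and $\hat t_C$. Put

$$y(f)=\int\nabla V^\top C\nabla\bar g\,d\rho,\qquad t_C=\int\operatorname{tr}C\,d\rho .$$

The averaged conditional means of the four statistics are within $c\epsilon$ of

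$$J(f)+\lambda y(f),\qquad y(f),\qquad\lambda t_C,\qquad t_C .$$

These follow respectively from Theorem 3.1, from (A.3), from Lemma A.1(2) with $F(x)=|x-s|^2$, and from two applications of Lemma A.2. All four second moments are at most $c\epsilon^{-4}$. With probability at least $1-p$, every estimate is therefore accurate to $\zeta'=c(\epsilon+\epsilon^{-2}\sqrt{L/n})$.

Let $\hat\lambda\in[0,B]$ minimize $|\hat\lambda\hat t_C-\hat t_\Sigma|$, and set $\hat J=\hat J^{\rm BFF}-\hat\lambda\hat y$. Comparison with $\lambda$ gives $|\hat\lambda-\lambda|\,t_C\le2(B+1)\zeta'$. Since $|y(f)|\le c\,t_C$,

$$|\hat J(f)-J(f)|\le(B+1)\zeta'+|\hat\lambda-\lambda|\,|y(f)|\le c\zeta' .$$

In all three cases, the bound on $J(\hat f)$ follows from the uniform bound. ∎

*Proof of Corollary 3.3.* Both $\ell(f)$ and $\mathcal E_f(s)$ are polynomials of degree two in $f$. If $f'$ is the derivative of $f_\theta$ in a unit direction, the corresponding derivative of $\ell$ is

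$$\tfrac12\big[\ell(f_\theta+f')-\ell(f_\theta-f')\big].$$

The same formula holds for $\mathcal E$, by bounded convergence. Apply Theorem 3.1 with $2B$ in place of $B$, which only changes $c$. Every directional derivative then has bias at most $b$ and second moment at most $v$. Thus the gradient has bias at most $b$ and second moment at most $d_\theta v$.

Write $J_i=J(f_{\theta_i})$. The standard descent argument [8] gives

$$\mathbb EJ_{i+1}\le\mathbb EJ_i-\frac\tau2\mathbb E|\nabla J_i|^2+\frac\tau2b^2+\frac{M\tau^2d_\theta v}2 .$$

Sum over $i$, use $0\le J\le c$, and substitute $\tau$. ∎

*Proof of Corollary 3.4.* Telescoping as in [19] gives, for every policy and candidate,

$$V^\pi(\nu)-\mathbb E_\nu V=\mathbb E^\pi\sum_{m\ge0}\gamma^m\epsilon D_m=\frac\epsilon{1-\gamma}\,\mathbb E_{d^\pi}[e_f+q].$$

Here $\epsilon/(1-\gamma)\le2/\beta$, and $|\mathbb E_{d^\pi}e_f|\le\sqrt{C_*J(f)}$ for covered $\pi$. In evaluation, $\mathbb E_{d^\pi}\hat q=0$. In control, $\hat q\le0$ everywhere and $\hat q=0$ under $\hat\pi$, so it suffices to subtract the identities for $\pi$ and $\hat\pi$. ∎

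## C Proofs of the lower bounds

We use a classical identity (see [17]).

**Lemma C.1.** Let $\xi=\pm1$ with probabilities $(1\pm\tanh z_0)/2$, independently of $W$. Then $z_0+\xi t+W(t)$ has the law of the solution of $dz=\tanh z\,dt+dW$ started at $z_0$.

*Proof.* On $[0,T]$, both laws have density $e^{-T/2}\cosh z(T)/\cosh z_0$ with respect to Wiener measure. For the mixture, average the two Girsanov densities. For the diffusion, apply Itô's formula to $\log\cosh z$ in its Girsanov density. ∎

### C.1 Proof of Theorem 3.5

**The systems.** The state is $(z,y)$, where the label $y$ never moves. Episodes start at $z=0$, with $y$ uniform on $\{1,\dots,N\}$. The actions are $\pm1$, the reward is zero, and

$$dz=\big(h_y(z)+\omega_ya\big)\,dt+dW,\qquad h_y\in\{\tanh,+1,-1\}.$$

Extend the drift to real $y$ by smooth convex interpolation. For $\omega_y\in[0,2]$, Assumption 2.1 holds with an absolute $B$. For $\omega_y\in[1,2]$, condition (U) holds with $\eta=1/4$ and $\kappa=4$.

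Take $V=\sin z$ and $q=0$. By Lemma A.3,

$$\mathcal E_f(0,y)=h_y(0)^2+\omega_y^2+O(\epsilon).\tag{C.1}$$

Draw the pairs $(h_y,\omega_y)$ independently from a prior, and let $N\to\infty$ with $n$ fixed. Then $J(f)$ converges in probability to the prior mean of (C.1). With probability tending to one no label repeats, and in that case the episodes are independent draws from the prior mixture.

Consider two priors whose means differ by more than twice the required accuracy. A successful procedure distinguishes them, so the two $n$-episode mixture laws must be at total variation distance at least $1/3$.

Let $P_0$ be the point mass at $h=\tanh$, and let $P_1$ be uniform on $h=\pm1$.

**Part 1.** Take $\omega=0$. By Lemma C.1, $P_0$ and $P_1$ give the same law of the whole path. The means of (C.1) differ by $1-O(\epsilon)>2/3$.

**Part 2.** Let $w_0,\dots,w_K$ be the Lagrange weights that evaluate a polynomial of degree at most $K$ at $0$ from its values at the nodes $1+i/K$. Then

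$$|w_i|\le\frac{(2K)^K}{i!\,(K-i)!},\qquad\sum_i|w_i|\le\frac{(4K)^K}{K!}\le11^K .$$

Normalizing these weights gives a signed measure $w=w^+-w^-$ on $[1,2]$ with

$$\int d|w|=1,\qquad\int dw\ge11^{-K}\ge4\delta,\qquad\int\omega^j\,dw=0\quad(1\le j\le K).$$

Use the two probability priors

$$P_1\otimes w^++P_0\otimes w^-\qquad\text{and}\qquad P_0\otimes w^++P_1\otimes w^- .$$

Their difference is $(P_1-P_0)\otimes w$. The means of (C.1) therefore differ by at least $4\delta-O(\epsilon)\ge3\delta$.

The actions are drawn independently of the state, so we may condition on them. The density of the path on $[0,T]$ with respect to Wiener measure is

$$Z_h(\omega)=\exp\Big(\int_0^T(h+\omega a)\,dz-\frac12\int_0^T(h+\omega a)^2\,dt\Big).$$

It is entire in $\omega$, and $|Z_h(\omega)|=Z_h(\operatorname{Re}\omega)\,e^{T(\operatorname{Im}\omega)^2/2}$. Its $L^1$ norm is thus at most $e^{T|\omega|^2/2}$. Expand

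$$\tfrac12\big(Z_{+1}(\omega)+Z_{-1}(\omega)\big)-Z_{\tanh}(\omega)=\sum_{j\ge0}M_j\omega^j .$$

Lemma C.1 gives $M_0=0$. For $j\ge1$, Cauchy's formula on the circle of radius $\sqrt{j/T}$ gives $\|M_j\|_{L^1}\le2(eT/j)^{j/2}$.

Integration against $w$ removes the terms with $1\le j\le K$. The total variation distance for one episode is therefore at most

$$\sum_{j>K}(4eT/j)^{j/2}\le\sum_{j>K}(11T/K)^{j/2}\le(11T/K)^{K/2}.$$

The last step uses $K\ge44$, which holds for small $c_0$. A successful procedure must have $n(11T/K)^{K/2}\ge1/3$. ∎

### C.2 Proof of Theorem 3.6

**The systems.** The state is $(t,z_1,z_2,z_3,y)$, where $t$ is a clock and $y\in\{1,\dots,N\}$ is a frozen label. A uniformly random half of the labels have $\xi(y)=1$, and the rest have $\xi(y)=-1$. Extend $\xi$ smoothly to real $y$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $[0,H]$ and equal to $1$ on $[1,H-1]$, with derivative bounds independent of $H$. Put $\chi_i(t)=\chi(t-(i-1)H)$. With actions $\pm1$, the *reference system* is

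$$dz_i=\chi_i^2\tanh z_i\,dt+\chi_i\,dW_i\quad(i=1,2),\qquad dz_3=\chi_3\,(a\,dt+dW_3).$$

In a system of *type* $j\in\{1,2\}$, the drift of $z_j$ is replaced by $\chi_j^2\,\xi(y)$. The state space is the invariant set on which $z_2=0$ for $t\le H$ and $z_3=0$ for $t\le2H$.

The target policy always plays $+1$. The law $\nu$ has $t=0$, $z=0$ and a uniform positive label.

Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Let $\varphi$ be a fixed smooth probability density translated to $[3H,3H+1]$. Type $j$ has reward rate $e^{\beta t}\varphi(t)G_j(z)$, where

$$G_1=\psi(z_1)\Big(1-\frac{\psi(z_2)\,\psi(H/2-z_3)}{p_H}\Big),\qquad G_2=\psi(z_1).$$

Here $p_H$ is the mean of $\psi(z_2)\psi(H/2-z_3)$ at time $3H$ in the reference system, started at $t=0$, $z=0$ under the target policy. By Lemma C.1, $p_H\to1/2$ as $H\to\infty$.

**Realizability.** Let $f_j$ consist of the value and rescaled advantage of the target policy in the reference system with payoff $G_j$. In each of the systems, the value of a state and a first action is

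$$e^{\beta t}\Big(\int_t^\infty\varphi\Big)\,\mathbb E\,G_j(z_{\rm final}),$$

and the three coordinates $z_i$ evolve independently.

In type 2, $G_2$ does not involve the modified coordinate, so this value agrees with the reference value.

In type 1, the expectation is the product of the expectations of the two factors in $G_1$. For $t\le H$, we have $z_2=z_3=0$ and the first action has no effect, so the second factor has mean zero. For $t\ge H$, the modified coordinate no longer moves. In both cases the value agrees with the reference value.

Thus $f_j$ is exact in every system of type $j$, and we take $\mathcal F=\{f_1,f_2\}$. The return is $0$ in type 1. In type 2 it tends to $1/2$ as $H\to\infty$.

By Lemma C.1, the reference expectations are built from $\tanh$ and Gaussian averages of translates of $\psi$. Their $z$-derivatives are bounded independently of $H$. The backward Kolmogorov equation gives the same for $t$-derivatives, and Lemma A.3 bounds the advantages. Hence Assumption 2.1 holds, and both $f_j$ are candidates, for an absolute $B$.

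**Coverage.** Let $\mathcal D$ be the discounted state occupancy of the target policy, started at $t=0$, $z=0$ with a label uniform on all of $\{1,\dots,N\}$. Let

$$E=\{t>2H,\ z_1<0,\ z_2<0\}.$$

Define $\rho$ as $\mathcal D$ conditioned on $E^c\cup\{\xi=1\}$. The state occupancy from $\nu$ is $2\cdot\mathbf 1\{\xi=1\}\,\mathcal D\le2\rho$. With two actions, this gives $C_*=4$.

**Indistinguishability.** For a positive label, the modified coordinate ends as a Gaussian whose mean and variance both equal $\int\chi^2\ge H-2$. Therefore $\rho(E)\le2e^{-(H-2)/2}$. Up to this error per episode and per type, we may replace $\rho$ by $\mathcal D(\cdot\mid E^c)$.

Under $\mathcal D$ the sign $\xi$ is uniform. By Lemma C.1 and a deterministic time change, the paths of $(z_1,z_2)$ have the reference law in both types. They are independent of the starting time, the actions and $z_3$. The event $E$ does not involve the label. Hence episodes started from $\mathcal D(\cdot\mid E^c)$ have the same law in both types, once labels and rewards are removed.

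The rewards differ only if the final state has $z_1<0$, $z_2<0$ and $z_3>H/2$. This is impossible for an episode that starts in $E^c$ after time $2H$. Any other episode starts with $z_3=0$. Under uniform actions, its final $z_3$ is centered and sub-Gaussian with variance proxy at most $H+\epsilon H\le2H$. The rewards therefore differ with probability at most $e^{-H/16}$.

Finally, the $2n$ observed labels are distinct except with probability $O(n^2/N)$. When they are distinct, the random choice of $\xi$ makes them a uniform tuple of distinct labels, whatever their signs. For large $H$, the two data laws are thus within total variation distance

$$2ne^{-H/16}+O(n^2/N).$$

This is less than $1/3$ for large $N$. The two returns differ by more than $2/5$, so no procedure achieves error $1/5$ with probability $2/3$ on both types. ∎
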